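\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\ep}{\varepsilon}
\newcommand{\bA}{\bar A}
\newcommand{\ml}{X_{\rm ML}}
\newcommand{\dF}{{\rm d}_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\herm}{herm}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\ptr}{ptr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

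\begin{document}

\title[Exact synchronization over the classical groups]{Exact Maximum Likelihood Synchronization over the Classical Groups in Logarithmically Many Newton--Schulz Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Published proofs that an algorithm finds the maximum likelihood estimator (MLE) in group synchronization keep every block away from the singularities of the retraction, and therefore stop at noise variance of order $n/\log n$. We show that the singularities need not be avoided, and that their codimension governs the tolerable noise. A Newton--Schulz scheme with one scalar memory term converges at rate $1/2$ to the exact MLE for $\sigma^2$ up to $n/\log n$ on $\mathrm O(d)$, $n/\log\log n$ on $\mathrm{SO}(d)$, and $n/(2\log\log n)$ on $\mathrm U(d)$. On $\mathrm{Sp}(d)$, which includes the unit quaternions, it does so for every $\sigma^2=o(n)$, that is, whenever consistent estimation is possible. For the connected groups this reaches far into the regime where the semidefinite relaxation is not tight and the Hessian is polynomially ill conditioned. Their nonconvex landscape nevertheless has a global quantitative strict saddle property, for which the two $\log\log$ thresholds are sharp.
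\end{abstract}

\keywords{group synchronization, maximum likelihood, Newton--Schulz iteration, nonconvex landscape, Kac--Rice formula}
\maketitle

\section{Introduction}
\subsection{Group synchronization}
Synchronization asks for $n$ elements $Z_1,\dots,Z_n$ of a group $\G$, given noisy copies of their ratios. We treat the classical compact groups $\mathrm O(d)$, $\mathrm{SO}(d)$ (with $d\ge2$), $\mathrm U(d)$ and $\mathrm{Sp}(d)$. They consist of unitary $d\times d$ matrices over $\F=\mathbb R,\mathbb R,\mathbb C,\mathbb H$, respectively. With $Z=(Z_1;\dots;Z_n)$, the data are
\begin{equation}\label{model}
A=ZZ^*+\sigma W ,
\end{equation}
where $W$ is Hermitian with density proportional to $\exp(-\tr W^2/4)$. Thus the real coordinates of the blocks $W_{ij}$, $i<j$, are independent standard normal variables. The diagonal blocks of $A$ do not involve $Z$ and can be simulated. The MLE $\ml$ is the least squares fit, which solves
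\begin{equation}\label{prob}
\max_{X\in\G^n}\Phi(X),\qquad \Phi(X)=\tfrac12\ip{X}{\bA X},\qquad \bA=A/n .
\end{equation}

Peng, Han, Chen and Huang \cite{PHCH} proposed NS-RGS, a Riemannian gradient method for \eqref{prob} whose retraction is computed by Newton--Schulz steps. For fixed $d$ and $\sigma\lesssim\sqrt{n/\log n}$, they prove that it approaches a neighborhood of $Z$ at rate $1/2$. The logarithm pays for one requirement: all $n$ matrices that are retracted must be well conditioned. We ask whether the exact MLE can still be computed at this speed when the noise is so large that many blocks are nearly undetermined.

\subsection{Related work}
Bandeira, Boumal and Singer \cite{BBS} proved tightness of the semidefinite relaxation (SDP) for $\mathrm U(1)$. Zhong and Boumal \cite{ZB} used leave-one-out sequences to reach $\sigma\lesssim\sqrt{n/\log n}$, for both the SDP and the generalized power method. Ling \cite{Li22} treated $\mathrm O(d)$, and Zhu, Li and So \cite{ZLS} analyzed Riemannian gradient descent on $\mathrm{SO}(d)$, at the same order in $n$. Recent work on lifted landscapes \cite{Li26} and random initialization \cite{ZC} also stays within the range where the SDP is tight. At larger noise, optimal estimation error is attainable \cite{GZ}, but such results do not solve \eqref{prob}.

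Several ideas below come from spin glass theory. The memory term is the Onsager correction of \cite{TAP,Bo}, used for Bayesian synchronization in \cite{PWBM}. Nonrigorous predictions for the MLE appear in \cite{JMR}. The stability heuristic of Section \ref{sec:alg} is that of de Almeida and Thouless \cite{AT}. Its dependence on the spin dimension at zero temperature, and the resulting gapless Hessians, are known in physics \cite{SY,FNPR}. The Kac--Rice formula was applied to such fixed points in \cite{FMM,CFM}, and used to justify a planted model in \cite{Hu}. Our stochastic flow for the resolvent is a form of the method of random characteristics \cite{vSW}.

\subsection{Our contributions}
\begin{itemize}
\item A nearly linear time exact algorithm: From a spectral start, Algorithm \ref{alg} finds the MLE to accuracy $\eta$ with $\lceil\log_2(\sqrt n/\eta)\rceil$ multiplications by $A$ (Theorem \ref{th:alg}). This holds even where the SDP fails and gradient descent is polynomially slow (Proposition \ref{pr:beyond}).
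\item Three noise regimes: The admissible variance has order $n/\log n$, $n/\log\log n$ or $n$, according as the singular set of the retraction has codimension $1$, $2$ or $4$. For the quaternionic groups no logarithm remains.
\item A global landscape theorem with a sharp threshold: On the connected groups, \eqref{prob} has no spurious second-order critical point, without lifting or initialization (Theorem \ref{th:land}). In codimension two, the quantitative form of this statement fails just above our threshold (Theorem \ref{th:sharp}).
\end{itemize}

\subsection{Notations}
The group is fixed, $n\to\infty$, and $\ep=\sigma/\sqrt n>0$ tends to zero. Constants $c,C$ depend only on $\G$, except that in Appendix C they may also depend on $\theta$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.

We write $\ip uv=\operatorname{Re}\tr(u^*v)$, $|u|$ for the Frobenius norm, and $\|\cdot\|$ for the operator norm. Linear maps on $\F^{nd\times d}$ are real-linear, and $\|\cdot\|_{\rm HS}$ is their Hilbert--Schmidt norm. The blocks of $u\in\F^{nd\times d}$ are $u_i$, and $\hat u=u/\sqrt n$. The Hermitian and skew-Hermitian parts of a matrix are $\herm$ and $\skw$, and $\nu=\dim_{\mathbb R}\F$.

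Set $\dF(Y,X)=\min_{Q\in\G}|YQ-X|$. We call $Y$ \emph{aligned} with $X$ if $Q=I$ is optimal. For aligned $X,Y\in\G^n$ the matrix $X^*Y$ is Hermitian, so $u=Y-X$ satisfies
\begin{equation}\label{align}
X^*u=-\tfrac12u^*u .
\end{equation}

\section{Algorithm and interpretation}\label{sec:alg}
\subsection{The retraction and its singular set}
Write $H\in\F^{d\times d}$ as $U_1\operatorname{diag}(s)U_2^*$ with $U_1,U_2\in\G$ and $s_1\ge\dots\ge s_{d-1}\ge|s_d|$, where $s_d\ge0$ unless $\G=\mathrm{SO}(d)$. The retraction $f(H)=U_1U_2^*$ maximizes $\ip H\cdot$ over $\G$. Define
\[
\gamma(H)=\tfrac12(s_{d-1}+s_d)\ \text{ for }\mathrm{SO}(d),\qquad \gamma(H)=s_d\ \text{ otherwise}.
\]
Where $\gamma>0$ the map $f$ is smooth, with derivative $D(H)$. Where $\gamma=0$, any choice of $f(H)$ is allowed. Table \ref{tab} lists the codimension $\beta$ of $\{\gamma=0\}$ and its squared distance $a$ from $I$.

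\begin{table}[ht]
\caption{Admissible noise. Here $\theta\in(0,1)$ is any fixed number.}\label{tab}
\begin{tabular}{lccl}
\toprule
$\G$&$\beta$&$a$&admissible noise\\
\midrule
$\mathrm O(d)$&1&1&$\sigma^2\le(1-\theta)\,n/\log n$\\
$\mathrm{SO}(d)$&2&2&$\sigma^2\le(1-\theta)\,n/\log\log n$\\
$\mathrm U(d)$&2&1&$\sigma^2\le(1-\theta)\,n/(2\log\log n)$\\
$\mathrm{Sp}(d)$&4&1&$\sigma^2=o(n)$\\
\bottomrule
\end{tabular}
\end{table}

Call $H$ \emph{regular} if $|I-H^*H|\le1/2$ and, for $\mathrm{SO}(d)$, also $\det H>0$. The Newton--Schulz step $S\mapsto\frac12S(3I-S^*S)$ changes $1-s^2$ into $(1-s^2)^2(4-s^2)/4$ for each singular value $s$. Hence $j$ steps from a regular $H$ give $f(H)$ up to $2^{-2^j}$ in operator norm.

\subsection{Inexact retraction with a memory term}
Let $g$ be standard Gaussian in $\F^{d\times d}$. Define $m\in[1/2,1]$ and $b$ by
\begin{equation}\label{mb}
\E f(mI+\ep g)=mI,\qquad bI=\ep\,\E[g^*f(mI+\ep g)] .
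\end{equation}
Both expectations are real multiples of $I$, because $f$ commutes with unitary conjugation, and with complex conjugation when $\F=\mathbb C$. Uniformly in $m\in[1/2,1]$,
\begin{equation}\label{expand}
f(mI+\ep g)=I+(\ep/m)\skw g+O(\ep^2|g|^2).
\end{equation}
So a solution $m$ exists for small $\ep$, by the intermediate value theorem. It satisfies $m=1-O(\ep^2)$, and $b=\ep^2\dim\G/d+O(\ep^3)$.

\begin{algorithm}[ht]
\caption{Newton--Schulz synchronization with memory}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Input:} $\bA$, the scalar $b$, and $X^0=X^{-1}\in\G^n$.
\For{$t=1,2,\dots$}
\State $H^t=\bA X^{t-1}-bX^{t-2}$.
\State For regular $H^t_i$, obtain $X_i^t$ by $\lceil\log_2(2t+\log_2n)\rceil$ Newton--Schulz steps.
\State For the other blocks, set $X_i^t=f(H_i^t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following heuristic explains Table \ref{tab}; it is not used in the proofs. The block $(\bA X)_i$ contains an echo $bX_i$ of block $i$ itself. Once the echo is removed, what remains behaves like $mI+\ep g$. One pass then multiplies a squared error by about $\ep^2\E\|D\|_{\rm HS}^2/d$. Interactions between blocks have size about $n^{-1/2}$, so the singular set contributes roughly
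\[
e^{-a/(2\ep^2)}\int_{n^{-1/2}}^1s^{\beta-3}\,ds .
\]
The integral has order $\sqrt n$, $\log n$ or $1$ for $\beta=1,2,4$.

\section{Main results}
\begin{theorem}\label{th:alg}
There is $c>0$ with the following property. Let the noise be admissible as in Table \ref{tab}, and let $Z\in\G^n$ be arbitrary. Then w.h.p.\ the maximizer $\ml$ of \eqref{prob} is unique up to right multiplication by $\G$, and for every $X^0$ with $\dF(X^0,Z)\le c\sqrt n$, Algorithm \ref{alg} satisfies
\[
\dF(X^t,\ml)\le2^{-t}\sqrt n\qquad\text{for all }t\ge0 .
\]
At step $t$, all but a fraction $O(\ep^2+4^{-t})$ of the blocks are regular.
\end{theorem}

\begin{remark}
The spectral start qualifies. Let $Y$ hold the top $d$ eigenvectors of $A$, with $Y^*Y=nI$. For $\mathrm{SO}(d)$, negate one column if most blocks have negative determinant. The Davis--Kahan theorem gives $\dF(X^0,Z)=O(\ep\sqrt n)$ w.h.p.\ for $X_i^0=f(Y_i)$.
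\end{remark}

Below, $\grad$ and $\Hess$ are the Riemannian gradient and Hessian on $\G^n$.

\begin{theorem}\label{th:land}
Let $\G$ be $\mathrm{SO}(d)$, $\mathrm U(d)$ or $\mathrm{Sp}(d)$, with admissible noise. Then w.h.p.\ every $X\in\G^n$, with $r=\dF(X,\ml)$, satisfies
\begin{equation}\label{saddle}
|\grad\Phi(X)|\ge c\,\frac{r(1+r)}{\sqrt n}\qquad\text{or}\qquad\lambda_{\max}(\Hess\Phi(X))\ge c\,\frac{1+r}{\sqrt n}.
\end{equation}
In particular, every second-order critical point of \eqref{prob} is a global maximizer.
\end{theorem}

\begin{remark}
For $\mathrm{Sp}(d)$ these are statements at constant signal-to-noise ratio. For each $\eta>0$ there is $c_\eta>0$ such that both conclusions hold with probability at least $1-\eta$ whenever $\sigma\le c_\eta\sqrt n$ and $n\ge1/c_\eta$. Otherwise a sequence of counterexamples would have $\sigma^2=o(n)$. The range $\sigma^2=o(n)$ is the whole range of consistency: even if all other blocks are revealed, $Z_1$ is seen in Gaussian noise of level $\sigma/\sqrt{n-1}$.
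\end{remark}

\begin{remark}
For $\mathrm O(1)$, the admissible variance is twice the threshold $n/(2\log n)$ for exact recovery of $Z$ \cite{Ba}. So the MLE is computed also where it differs from $Z$.
\end{remark}

\begin{theorem}\label{th:sharp}
Let $\G$ be $\mathrm{SO}(d)$ or $\mathrm U(d)$, and let $(1+\theta)\,an/(2\log\log n)\le\sigma^2=o(n)$. Then w.h.p., for every maximizer $\ml$, there is $X\in\G^n$ with $r=\dF(X,\ml)\ge n^{0.4}/5$ and
\[
|\grad\Phi(X)|\le n^{-0.01}\frac{r^2}{\sqrt n},\qquad\lambda_{\max}(\Hess\Phi(X))\le n^{-0.01}\frac r{\sqrt n}.
\]
Thus \eqref{saddle} fails for every constant $c$.
\end{theorem}

\begin{proposition}\label{pr:beyond}
In Theorem \ref{th:land}, suppose also that $\sigma^2\log n/n\to\infty$. Then w.h.p.:
\begin{enumerate}
\item[(a)] On the orthogonal complement of the orbit of $\ml$, the Hessian at $\ml$ has an eigenvalue of modulus $O(n^{-1/5})$.
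\item[(b)] $\ml\ml^*$ does not maximize $\ip AS$ over $S\succeq0$ with $S_{ii}=I$.
\end{enumerate}
\end{proposition}

By (a), a Riemannian gradient method for $\Phi$ with bounded step, such as NS-RGS, has local contraction factor no better than $1-O(n^{-1/5})$ in this regime.

\section{Proofs}
Conjugation by $\operatorname{diag}(Z_1,\dots,Z_n)$ reduces everything to $Z_i=I$. We first work in a planted model, in which a fixed point of the algorithm is drawn before the data. Lemma \ref{le:transfer} then returns to \eqref{model}. Elementary facts about $f$ are collected in Section \ref{sec:tech}.

\subsection{The planted model}
Draw $h=mZ+\ep g$, with $g$ standard Gaussian in $\F^{nd\times d}$. Put $x_i=f(h_i)$, $\gamma_i=\gamma(h_i)$ and $P=I-\hat x\hat x^*$. Let $V$ be an independent copy of $\ep W/\sqrt n$. Since $x^*h$ is Hermitian, there is a unique Hermitian $\bA$ with
\begin{equation}\label{plant}
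\bA x=h+bx,\qquad P\bA P=P(\hat Z\hat Z^*+V)P .
\end{equation}

Let $\cK$ be the set of powers of $4$ in $[1,n/100]$. For $k\in\cK$, define
\[
\tau_k=\sqrt{(k/n)\log(en/k)},\qquad B_k=\{i:\gamma_i<\tau_k\}.
\]
Then $\sqrt{k/n}\le\tau_k\le1/2$, and $\sqrt2\le\tau_{4k}/\tau_k\le2$ when $4k\in\cK$. At scale $k$ we write $\tau=\tau_k$ and use the block diagonal operators $\kappa$ and $D$ given by
\[
\kappa_i=\gamma_i^{-1}\mathbf 1\{i\notin B_k\},\qquad D_i=D(h_i)\mathbf 1\{i\notin B_k\}.
\]
Let $|v|_{(k)}$ be the largest norm of a restriction of $v$ to $k$ blocks. The argument rests on the two norms
\[
[v]_k=|v|_{(k)}/\tau+|\kappa v|,\qquad N_k(\xi)=|\xi|+k^{-1/2}\textstyle\sum_i|\xi_i| .
\]
We omit the index $k$ when it is clear. Sorting the blocks by size, as in compressed sensing, splits $\xi$ into pieces with at most $k$ blocks whose norms sum to at most $N(\xi)$. In particular,
\begin{equation}\label{dual}
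|\ip v\xi|\le\tau\,[v]\,N(\xi).
\end{equation}
For a linear map $K$ on $\F^{d\times d}$, let $\ptr K=\E[g_1^*K(g_1)]$, with $K$ held fixed.

\begin{lemma}\label{le:typ}
For admissible noise there is $\rho=\rho_n\to0$ such that w.h.p.\ $h$ is \emph{typical}, meaning that for all $k\in\cK$:
\begin{enumerate}
\item[(T1)] $|h-Z|+|x-Z|\le C\ep\sqrt n$ and $|\hat h|_{(k)}\le C\tau_k$;
\item[(T2)] $|B_k|\le\rho k$, and in particular $B_1=\emptyset$;
\item[(T3)] $\sum_{i:\gamma_i\le1/2}(1+|h_i|^2)\gamma_i^{-2}\le\rho n$;
\item[(T4)] $|\ep^2n^{-1}\sum_i\ptr D(h_i)-bI|\le\ep^{3/2}n^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Property (T1) follows from \eqref{expand}, chi-square tails and a union bound over sets of $k$ blocks.

Apply Lemma \ref{le:ball} with $\theta'=\theta/2$. Its exponential factor is at most $n^{-1/2-\theta/4}$, $(\log n)^{-1-\theta/2}$ or $o(1)$ for $\beta=1,2,4$. Also $\E[1+|h_1|^2;\gamma_1\le1/2]=o(1)$. In all cases, uniformly for $n^{-1/2}\le s\le1/2$,
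\begin{equation}\label{H}
\PP(\gamma_1\le s)=o\Big(\frac{s^2}{\log(1/s)}\Big),\qquad
\E\Big[\frac{1+|h_1|^2}{\gamma_1^2};\ n^{-1/2}\le\gamma_1\le\tfrac12\Big]=o(1).
\end{equation}
Thus $\E|B_k|=o(k)$, uniformly in $k$. An empirical distribution function exceeds $\lambda$ times the true one somewhere with probability at most $1/\lambda$ \cite{Da}. This gives (T2), and Markov's inequality then gives (T3).

For (T4), let $\tilde f=\min\{1,(\sqrt n\gamma-1)_+\}f$. This map is Lipschitz, and under (T2) it equals $f$ near every $h_i$. By \eqref{H}, $\E\|\nabla\tilde f(h_1)\|^2\le C$. Gaussian integration by parts gives
\[
\ep^2\,\E\ptr\nabla\tilde f(h_1)=\ep\,\E[g_1^*\tilde f(h_1)]=bI+O(\ep^2n^{-1/2}).
\]
The last step is Cauchy--Schwarz: the event $\tilde f(h_1)\ne f(h_1)$ has probability $O(1/n)$, and on it $|g_1|\le C\ep|g_1|^2$. Chebyshev's inequality completes the proof.
\end{proof}

Let $\cL=\{\hat xS_1+\hat hS_2+\hat ZS_3:\ S_j\in\F^{d\times d},\ \sum_j|S_j|\le1\}$. For typical $h$,
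\begin{equation}\label{flat}
\textstyle\sum_i\gamma_i^{-2}\le Cn,\qquad|\kappa(\hat h-\hat Z)|=o(1),\qquad|p|+[p]\le C\quad(p\in\cL).
\end{equation}
Suppose also that $\|V\|\le C\ep$. Then \eqref{plant} gives
\begin{equation}\label{dec}
\bA u=Vu+(\hat h-V\hat x)\hat x^*u+\cE u,\qquad\cE u\in C\ep|u|\,\cL .
\end{equation}
Indeed $\cE u=b\hat x\hat x^*u+\hat x(\hat h-V\hat x)^*Pu+P\hat Z\hat Z^*Pu$, and $|P\hat h|+|P\hat Z|\le C\ep$. In particular $\|\bA-\hat Z\hat Z^*\|\le C\ep$.

\subsection{The linear response}
For complex $z$, define on the complexification of $\F^{nd\times d}$
\[
M(z)=zV-z^2b,\qquad U(z)=(I-M(z)D)^{-1},\qquad R(z)=U(z)M(z).
\]
Then $R^\top=R$ and $U=I+RD$. The next lemma takes the place of the leave-one-out estimates of \cite{ZB,PHCH}.

\begin{lemma}\label{le:resp}
Fix $\alpha\in(0,1/2)$. Uniformly over typical $h$, the following holds w.h.p. We have $\|V\|\le C\ep$, and for all $k\in\cK$ and $|z|\le1/\alpha$ the inverse $U(z)$ exists and
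\begin{equation}\label{resp}
[R\xi]\le\alpha N(\xi),\qquad[Ue]\le C|e|/\tau,\qquad[Up]\le C
\end{equation}
for all $\xi,e$ and all $p\in\cL$. Moreover $[Rv]\le\alpha|v|$ for $v\in\operatorname{span}(\cL\cup D\cL)$. Here $C$ does not depend on $\alpha$. Finally, for $k=1$,
\begin{equation}\label{det}
\det(I-M(1)D)=\exp\big(ndb^2/(2\ep^2)+o_\PP(1)\big).
\end{equation}
\end{lemma}
\begin{proof}
See Section \ref{app:resp}.
\end{proof}

In the next two subsections $h$ is typical, the event of Lemma \ref{le:resp} holds for a sufficiently small constant $\alpha$, and $n$ is large. The arguments are deterministic. Both use the following consequence of Lemma \ref{le:retr}(c). If $y=x+u\in\G^n$ and each $y_i^*(h_i+\delta_i)$ is Hermitian, then
\begin{equation}\label{rem}
N(u-D\delta)\le C\big(1+|u|/\sqrt k\big)\big(|u|+|\kappa\delta|\big).
\end{equation}
Indeed, block $i$ of $u-D\delta$ equals $u_i$ on $B_k$, and has norm at most $C|u_i|(|u_i|+\kappa_i|\delta_i|)$ elsewhere. Now use $|u_i|\le2\sqrt d$, $|B_k|\le k$ and Cauchy--Schwarz.

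\subsection{Global optimality and the landscape}
\begin{lemma}\label{le:opt}
The point $x$ is the unique maximizer of $\Phi$ up to right multiplication. If $\G$ is connected, \eqref{saddle} holds with $\ml=x$.
\end{lemma}
\begin{proof}
Let $y$ be a maximizer (Case 1), or let $\G$ be connected and let $y$ violate \eqref{saddle} for a small constant $c$ (Case 2). Align $y$ with $x$, and put $u=y-x$, $r=|u|$. It suffices to show $r=0$.

Let $H=\bA y-\grad\Phi(y)$. Each $y_i^*H_i$ is Hermitian, and in the notation of Lemma \ref{le:retr},
\begin{equation}\label{hess}
\Hess\Phi(y)[w,w]=\ip w{\bA w}-\textstyle\sum_iq_{H_i,y_i}(w_i).
\end{equation}

\emph{Step 1: $r=o(\sqrt n)$.} In Case 1 this is Lemma \ref{le:near}. In Case 2, let $\bar y=n^{-1}\sum_iy_i$. Then $\Hess\Phi(y)\preceq Cc$ and
\[
\varsigma:=|H-Z\bar y|\le Ccr+C\ep\sqrt n .
\]
By Lemma \ref{le:retr}(d) there are unit tangent vectors $w_i$ with $q_{H_i,y_i}(w_i)\le\gamma(H_i)$. Choose their signs so that $|\sum_iw_i|\ge c_1n$, where $c_1=1/(\nu d^2)$. Then \eqref{hess} gives
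\[
Cc\ge c_1^2-C\ep-\gamma(\bar y)-\varsigma/\sqrt n ,
\]
so $\gamma(\bar y)\ge c_1^2/2$. If $|H_i-\bar y|\le c_1^2/4$, then $y_i=f(H_i)$. Otherwise Lemma \ref{le:retr}(d) would give a direction in block $i$ with curvature at least $c_1^2/4-C\ep$. Hence $|y_i-f(\bar y)|\le C|H_i-\bar y|$ for every $i$. So $r\le C\varsigma+C\ep\sqrt n$, and $r\le C\ep\sqrt n$ for small $c$.

\emph{Step 2: the fields move little.} Take the smallest $k\in\cK$ with $k\ge r^2$, and take $z=1$. Then $(1+r)/\sqrt n\le2\tau=o(1)$ and $|B_k|\le4\rho r^2$. Put $h'=H-by$ and $\delta=h'-h$. By \eqref{plant}, \eqref{dec} and \eqref{align},
\[
\delta=Mu+p+e,\qquad p\in\alpha r\cL,\qquad|e|\le\alpha\tau r,
\]
where $e=-V\hat x\hat x^*u-\grad\Phi(y)$. Equivalently, $\delta=R(u-D\delta)+U(p+e)$. Now \eqref{resp} and \eqref{rem} give $[\delta]\le C\alpha(r+[\delta])$, so
\begin{equation}\label{delta}
[\delta]\le C\alpha r .
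\end{equation}
Let $E=B_k\cup\{j:\kappa_j|\delta_j|>1/2\}$ and $J=\{j\notin E:y_j\ne f(h_j')\}$. If $J$ is empty, Lemma \ref{le:retr}(a) gives
\[
r^2\le4d|E|+4|\kappa\delta|^2\le C(\rho+\alpha^2)r^2 ,
\]
so $r=0$. It remains to exclude the existence of some $i\in J$.

\emph{Step 3: the response to a move of block $i$.} For $j\in J$, Lemma \ref{le:retr}(a,d) gives $|u_j|\ge2-1=1$. Hence $|E\cup J|\le Ck$. Also $\gamma(h_i')\ge\tau/2$.

In Case 1, let $v=f(h_i')-y_i$. In Case 2, let $v$ be a unit tangent vector at $y_i$ with $q_{h_i',y_i}(v)\le-\tau/2$. For $[\zeta]\le1/4$, define $w=w(\zeta)$ by $w_i=v$, by $w_j=0$ on the rest of $E\cup J$, and for $j\notin E\cup J$ by
\[
w_j=f(h_j'+\zeta_j)-y_j\quad\text{(Case 1)},\qquad w_j=D(h_j')\zeta_j\quad\text{(Case 2)}.
\]
Put $\xi=w-D\zeta$. For $j\notin E\cup J$ we have $|\delta_j|+|\zeta_j|\le3\gamma_j/4$, so Lemma \ref{le:retr}(b) gives $|\xi_j|\le C\kappa_j^2(|\delta_j|+|\zeta_j|)|\zeta_j|$. On $E\cup J$ we have $|\xi_j|\le\kappa_j|\zeta_j|+C\mathbf1\{j=i\}$. Cauchy--Schwarz and \eqref{delta} yield $N(\xi)\le C$.

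By \eqref{resp} and Brouwer's theorem, the map $\zeta\mapsto R\xi$ has a fixed point. It satisfies
\[
[\zeta]\le C\alpha,\qquad\zeta=Mw,\qquad w=U^\top\xi,\qquad|w|\le C .
\]
For $p\in\cL$, \eqref{dual} gives $|\ip pw|=|\ip{Up}\xi|\le C\tau$. Therefore \eqref{dec} implies
\begin{equation}\label{quad}
\ip w{(\bA-b)w}=\ip w\zeta+O(\ep\tau+\tau^2)=\ip w\zeta+o(\tau).
\end{equation}

\emph{Step 4: the move increases $\Phi$.} In Case 2, $w$ is tangent at $y$. For $j\ne i$ we have $q_{h_j',y_j}(w_j)=\ip{w_j}{\zeta_j}$. So \eqref{hess} and \eqref{quad} give
\begin{equation}\label{test}
\Hess\Phi(y)[w,w]=\ip v{\zeta_i}-q_{h_i',y_i}(v)+o(\tau).
\end{equation}
Since $|\zeta_i|\le C\alpha\tau$, this is at least $\tau/4$. That contradicts the choice of $y$ when $c$ is small.

In Case 1, $y+w\in\G^n$, and
\[
\Phi(y+w)-\Phi(y)=\ip{h'}w+\tfrac12\ip w{(\bA-b)w}=\textstyle\sum_j\ip{h_j'+\frac12\zeta_j}{w_j}+o(\tau).
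\]
The term $j=i$ is at least $\tau-C\alpha\tau$, by Lemma \ref{le:retr}(a,d). Let $\varphi(H)=\ip H{f(H)}$, so that $\nabla\varphi=f$. A term with $j\notin E\cup J$ equals
\[
\varphi(h_j'+\zeta_j)-\varphi(h_j')-\tfrac12\ip{\zeta_j}{f(h_j')+f(h_j'+\zeta_j)} .
\]
This is the error of the trapezoid rule, so it is $O(\kappa_j^2|\zeta_j|^3)$. These terms sum to $O(\alpha^3\tau)$. Hence $\Phi(y+w)>\Phi(y)$, a contradiction.
\end{proof}

\subsection{Error contraction}
\begin{lemma}\label{le:contr}
If $\dF(X^0,Z)\le\alpha\sqrt n/4$, the conclusions of Theorem \ref{th:alg} about Algorithm \ref{alg} hold with $\ml=x$.
\end{lemma}
\begin{proof}
Choose $r_0\in[\alpha\sqrt n/2,\alpha\sqrt n]$ with $r_0^2\in\cK$. Put $r_t=2^{-t}r_0$ and $k_t=\max\{1,r_t^2\}$. Let $Y^0=X^0$ and $Y_i^t=f(H_i^t)$. The number of Newton--Schulz steps ensures
\[
|X^t-Y^t|\le C4^{-t}/\sqrt n=o(r_t^2/\sqrt n).
\]
Let $Y^tQ_t$ be aligned with $x$. Put $u^t=Y^tQ_t-x$ and $\delta^t=H^tQ_t-h$, with the conventions $\delta^0=0$, $u^{-1}=0$ and $Q_{-1}=Q_0$. Then $|u^0|\le r_0$. We prove by induction on $s\ge1$ that
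\begin{equation}\label{ind}
|u^s|\le r_s,\qquad[\delta^s]_{k_s}\le r_s,\qquad|Q_s-Q_{s-1}|\le r_s/\sqrt n .
\end{equation}

Assume \eqref{ind} for $s<t$, and set $Q_t=Q_{t-1}$ provisionally. For $1\le s\le t$,
\begin{gather*}
\delta^s=\bA(X^{s-1}Q_s-x)-b(X^{s-2}Q_s-x),\\
Y^lQ_s-x=u^l+(x+u^l)(Q_l^*Q_s-I)\qquad(l\ge0).
\end{gather*}
With \eqref{plant}, \eqref{dec} and \eqref{align}, these identities give
\begin{equation}\label{rec}
\delta^s=Vu^{s-1}-bu^{s-2}+p^s+e^s,\qquad p^s\in Cr_s\cL,\qquad|e^s|\le Cr_s^2/\sqrt n .
\end{equation}
For $s=1$, the extra term $bu^0$ has norm $o(r_1^2/\sqrt n)$ and is included in $e^1$. For $s=t$, the fact that $Q_t=Q_{t-1}$ improves the bounds to $p^t\in C\alpha r_t\cL$ and $|e^t|=o(r_t^2/\sqrt n)$.

Work at the single scale $k=k_t$. Put $\xi^s=u^s-D\delta^s$ and $p^0=e^0=0$. In generating functions, \eqref{rec} reads $\delta=M(z)(D\delta+\xi)+p+e$. Let $R_j$ and $U_j$ be the Taylor coefficients of $R(z)$ and $U(z)$. Then
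\begin{equation}\label{conv}
\delta^t=p^t+e^t+\sum_{j=1}^t\big(R_j\xi^{t-j}+U_j(p^{t-j}+e^{t-j})\big).
\end{equation}
By Cauchy's estimate, $R_j$ and $U_j$ obey \eqref{resp} with an extra factor $\alpha^j$.

For $s=t-j\ge1$ we have $\tau_{k_s}\le2^j\tau$ and $|B_{k_s}|\le k_s$. Treating the blocks in $B_{k_s}$ separately gives $|\kappa\delta^s|\le2^j[\delta^s]_{k_s}\le4^jr_t$. So $N(\xi^s)\le C8^jr_t$ by \eqref{rem}. Also
\[
N(\xi^0)\le(1+\sqrt{n/k})\,r_0\le C4^tr_t/\alpha,\qquad|e^{t-j}|/\tau\le C4^jr_t .
\]
Inserting these bounds in \eqref{conv}, we obtain
\[
[\delta^t]\le C\alpha r_t+C\textstyle\sum_{j\ge1}(8\alpha)^jr_t\le C\alpha r_t .
\]
Since $|B_k|\le\rho r_t^2$, Lemma \ref{le:retr}(a) gives
\[
|Y^tQ_{t-1}-x|^2\le4d|B_k|+4|\kappa\delta^t|^2\le C\alpha^2r_t^2 .
\]
The true aligning matrix $Q_t$ thus satisfies $|u^t|+\sqrt n|Q_t-Q_{t-1}|\le C\alpha r_t$. Passing to it replaces $\delta^t$ by $\delta^tQ+h(Q-I)$, where $Q=Q_{t-1}^*Q_t$. By \eqref{flat}, we still have $[\delta^t]\le C\alpha r_t$. This proves \eqref{ind} for $s=t$.

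It follows that $\dF(X^t,x)\le2r_t\le2^{-t}\sqrt n$. Finally $|H^tQ_{t-1}-Z|\le C(r_t+\ep\sqrt n)$, and each irregular block contributes at least a constant to the square of the left side.
\end{proof}

\subsection{Return to the original model}
\begin{lemma}\label{le:transfer}
Let $\mathcal A$ be a Borel set of pairs $(h,\bA)$ with planted probability $1-o(1)$. Suppose that on $\mathcal A$ the field $h$ is typical and $x$ is the unique maximizer of $\Phi$ up to right multiplication. Then w.h.p.\ under \eqref{model} there is $h$ with $(h,\bA)\in\mathcal A$.
\end{lemma}
\begin{proof}
See Section \ref{app:transfer}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:alg} and \ref{th:land}]
Let $\mathcal A$ be the set where $h$ is typical and the conclusions of Lemmas \ref{le:opt} and \ref{le:contr} hold. It is defined by countably many semialgebraic conditions. Its planted probability is $1-o(1)$ by Lemmas \ref{le:typ} and \ref{le:resp}. Apply Lemma \ref{le:transfer}.
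\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:beyond}]
By Lemma \ref{le:transfer} we may work in the planted model. Lemma \ref{le:ball} gives $\PP(\gamma_1\le s)\ge s^\beta n^{-o(1)}$, so w.h.p.\ some $\gamma_i\le n^{-1/5}$.

(a) Run Step 3 above in Case 2, with $y=x$, $k=1$, $E=\emptyset$, $J=\{i\}$ and a unit $v$ with $q_{h_i,x_i}(v)=\gamma_i$. By \eqref{test}, $\Hess\Phi(x)[w,w]\ge-\gamma_i-C\tau_1$. Here $|w|\ge1$ and $|\hat x^*w|\le C\tau_1$. The Hessian is negative semidefinite and annihilates the orbit directions, so (a) follows.

(b) If $xx^*$ were optimal, strong duality would give $\Lambda\succeq\bA$ for the block diagonal matrix with $\Lambda_j=(\bA x)_jx_j^*=h_jx_j^*+bI$. Choose, as a function of $h$, a unit $v$ supported on block $i$ with $\ip v{\Lambda v}\le\gamma_i+b$. Let $w=v+Vv$.

Given $h$, the vector $Vv$ is Gaussian. By Chebyshev's inequality and (T1), both $|Vv|^2$ and $\ip{Vv}{\Lambda Vv}$ equal $(\nu d+o_\PP(1))\ep^2$. The terms $\ip v{Vv}$, $\ip v{\Lambda Vv}$, $\ip{Vv}{V^2v}$ and $\sup_{p\in\cL}|\ip pw|$ are $o_\PP(\ep^2)$. So \eqref{dec} gives
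\[
\ip w{(\Lambda-\bA)w}\le\ep^2\big(\dim\G/d-\nu d+o_\PP(1)\big).
\]
This is negative w.h.p., since $\dim\G<\nu d^2$.
\end{proof}

Theorem \ref{th:sharp} is proved in Section \ref{app:sharp}.

\section{Discussion}
Fast computation of the MLE does not require a uniformly Lipschitz retraction. The proof uses essentially only the averaged bounds \eqref{H}, down to the scale $n^{-1/2}$, and these produce the three regimes.

The results have several limits. They are asymptotic in $n$ for fixed $d$, with Gaussian noise on the complete graph, and Algorithm \ref{alg} uses the value of $\sigma$. Theorem \ref{th:sharp} produces approximate spurious maxima. It does not produce exact ones, and it is not a computational lower bound. Whether the constant for $\mathrm O(d)$ is sharp is left open, as is the optimal constant signal-to-noise ratio for $\mathrm{Sp}(d)$.

\section{Technical lemmas}\label{sec:tech}
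Call $Y\in\G$ \emph{critical} for $H$ if $Y^*H$ is Hermitian. In that case set $q_{H,Y}(w)=\ip w{wY^*H}$ on the tangent space $\{Y\Omega:\Omega^*=-\Omega\}$.

\begin{lemma}\label{le:retr}
The function $\gamma$ is $a^{-1/2}$-Lipschitz. Let $\gamma=\gamma(H)>0$ and $X=f(H)$.
\begin{enumerate}
\item[(a)] For $Y\in\G$ we have $\ip H{X-Y}\ge\frac\gamma2|X-Y|^2$. Also $|f(H+\delta)-X|\le2|\delta|/\gamma$.
\item[(b)] $D(H)$ is symmetric with range the tangent space at $X$, and $q_{H,X}(D(H)\zeta)=\ip\zeta{D(H)\zeta}$. Moreover $\|D(H)\|\le1/\gamma$ and $\|\nabla^2f(H)\|\le C/\gamma^2$.
\item[(c)] If $X+u$ is critical for $H+\delta$, then $|u-D(H)\delta|\le C|u|(|u|+|\delta|/\gamma)$.
\item[(d)] If $Y\ne X$ is critical for $H$, then $|Y-X|\ge2$. For connected $\G$, the least eigenvalue of $q_{H,Y}$ is then at most $-\gamma$, while that of $q_{H,X}$ equals $\gamma$. If instead $\gamma(H)=0$, it is at most $0$ at every critical point.
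\end{enumerate}
\end{lemma}
\begin{proof}
The Lipschitz bound follows from Mirsky's inequality for singular values. For $\mathrm{SO}(d)$, apply it on the pieces of a segment where the determinant keeps its sign.

The matrix $X$ also maximizes $\ip{H-\gamma X}\cdot$, which is the first claim in (a). The second follows because $Y=f(H+\delta)$ satisfies $\ip H{X-Y}\le\ip\delta{Y-X}$.

Let $\lambda_j$ be the eigenvalues of $Y^*H$. Those of $q_{H,Y}$ are $(\lambda_j+\lambda_l)/2$, with $j<l$ over $\mathbb R$ and $j\le l$ otherwise. We can write $\lambda_j=\pm s_j$, with an even number of minus signs for $\mathrm{SO}(d)$. If there are no minus signs, $Y$ is a maximizer. This gives the eigenvalue claims in (d), and shows $q_{H,X}\succeq\gamma$ for all four groups. By the implicit function theorem $f$ is smooth near $H$, and $D(H)$ is the inverse of $q_{H,X}$ on the tangent space, extended by zero.

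For the rest we may take $X=I$, so that $H$ is Hermitian. If $|u|<2$, write $I+u=(I+K)(I-K)^{-1}$ with $K^*=-K$. Criticality for $H+\delta$ means
\[
(I-K)(H+\delta)(I-K)=(I+K)(H+\delta^*)(I+K).
\]
If $\delta=0$ this says $KH+HK=0$, so $K=0$, which completes (d). If $|u|\le1$, it says $KH+HK=\skw\delta+O(|u||\delta|)$, that is, $2K=D(H)\delta+O(|u||\delta|/\gamma)$. Since $u=2K+O(|u|^2)$, we obtain (c). For $|u|>1$, (c) is trivial. Finally, (a) and (c) give
\begin{equation}\label{taylor}
|f(H+\delta)-f(H)-D(H)\delta|\le C|\delta|^2/\gamma^2 ,
\end{equation}
which bounds $\nabla^2f$.
\end{proof}

\begin{lemma}\label{le:ball}
Let $h_1$ be Gaussian in $\F^{d\times d}$, with mean $I+o(1)$ and independent coordinates of equal variance $(1+o(1))\ep^2$. For each $\theta'\in(0,1)$ there is $s_0>0$ such that, for large $n$ and all $s\le s_0$,
\[
s^\beta e^{-C/\ep^2}\le\PP(\gamma(h_1)\le s)\le\E[1+|h_1|^2;\gamma(h_1)\le s]\le s^\beta e^{-(1-\theta')a/(2\ep^2)} .
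\]
If $\beta=2$, the integral of $\gamma^{-2}\mathbf 1\{\gamma\ge s\}$ over any fixed neighborhood of a point of $\{\gamma=0\}$ is at least a constant times $\log(1/s)$ as $s\to0$.
\end{lemma}
\begin{proof}
The Jacobian of the singular value decomposition is proportional to
\[
\textstyle\prod_j|s_j|^{\nu-1}\prod_{j<l}|s_j^2-s_l^2|^\nu .
\]
This is $\gamma^{\beta-1}$ times a polynomially bounded factor that is nonzero on a dense subset of $\{\gamma=0\}$. Both lower bounds follow. Also $\{|H|\le L,\gamma\le s\}$ has volume at most $CL^Cs^\beta$ for $L\ge1$. The set $\{\gamma\le s_0\}$ has distance at least $\sqrt a(1-s_0-o(1))$ from the mean. Summing the Gaussian density over unit shells gives the upper bound.
\end{proof}

\begin{lemma}\label{le:near}
For $X,Y\in\G^n$, let $\varrho_X(Y)=|(I-\hat X\hat X^*)Y|^2$. Then $\varrho_X(Y)\le\dF(Y,X)^2\le4\varrho_X(Y)$. If $\|\bA-\hat Z\hat Z^*\|\le C\ep$, every maximizer $Y$ of $\Phi$ has $\dF(Y,Z)^2\le C\ep n$.
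\end{lemma}
\begin{proof}
The quantity $\varrho_X(Y)$ is the sum of the squared distances of the matrices $X_i^*Y_i$ from their mean. One of these matrices is within $\sqrt{\varrho_X(Y)/n}$ of the mean, which gives the first claim. The inequality $\Phi(Y)\ge\Phi(Z)$ gives $\varrho_Z(Y)\le C\ep n$.
\end{proof}

\section{Appendix A: Proof of Lemma \ref{le:resp}}\label{app:resp}
\subsection{A stochastic flow}
Let $V_t$, $0\le t\le1$, be a Hermitian Brownian motion with $V_1=V$. W.h.p.\ $\sup_t\|V_t\|\le C\ep$. For an operator $K$ with blocks $K_{ij}$, put $\cS(K)=\E[VKV]$. Then
\begin{equation}\label{S}
\cS(K)u=u\,\pi(K)+\frac{\ep^2}nK^\sharp u,\qquad\pi(K)=\frac{\ep^2}n\sum_j\ptr K_{jj},
\end{equation}
where $K^\sharp_{ij}u_j=\E[g_1K_{ji}(g_1u_j)]$, so that $\|K_{ij}^\sharp\|\le C\|K_{ji}\|$. To check \eqref{S}, write $W=(\Theta+\Theta^*)/\sqrt2$ with $\Theta$ standard Gaussian, and use $\E[g_1K_{jj}(g_1^*u_i)]=u_i\ptr K_{jj}$. This identity holds for unitary $u_i$ by invariance, and in general by linearity.

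Define $U$ and $R$ from $M_t=zV_t-z^2tb$, and let $G=DU=D+DRD$. It\^o's formula gives
\begin{equation}\label{sde}
dR=U\big(z\,dV_t+z^2(\cS(G)-b)\,dt\big)U^\top,\qquad R|_{t=0}=0 .
\end{equation}
A \emph{test vector} at scale $k$ is a complex unit vector that has at most $k$ nonzero blocks or lies in $\operatorname{span}(\cL\cup D\cL)$. Let $T$ be the first time at which $[Rv]_k=\alpha$ for some $k\in\cK$, some $|z|\le1/\alpha$ and some test vector $v$. Set $T=1$ if there is no such time. Up to time $T$ all the operators $R$, and hence $U$, stay bounded, so the inverses exist.

\subsection{Bounds up to the stopping time}
For $t\le T$ and every test vector $v$, we claim
\begin{equation}\label{apriori}
|U^\top v|\le2,\quad\|\kappa U\|_{\rm HS}^2\le Cn,\quad\|\kappa U\|\le C/\tau,\quad\|\cS(G)-b\|\le C\ep^{3/2}\tau .
\end{equation}
The first bound follows from $U^\top=I+DR$. The second follows from the first, applied to coordinate vectors, and \eqref{flat}.

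For the third, let primes refer to the scale $4k$. Let $\Pi$ restrict to $B_{4k}\setminus B_k$, a set of at most $k$ blocks. Then $\kappa=\kappa'+\kappa\Pi$ and $R-R'=R\,\Pi D\Pi\,R'$. Since $\|\kappa R\Pi\|\le\alpha$ and $\|\kappa'R'\Pi\|\le\alpha$,
\[
\|\kappa R\kappa\|\le\|\kappa'R\kappa'\|+2\alpha/\tau\le\|\kappa'R'\kappa'\|+(2\alpha+\alpha^2)/\tau .
\]
At the largest scale $k\ge n/400$, and so $\|\kappa R\kappa\|\le C$. Summing a geometric series gives $\|\kappa R\kappa\|\le C/\tau$ at every scale. The third bound follows.

For the last, \eqref{flat} gives $\sum_{i\in B_k}\gamma_i^{-1}\le C\sqrt{n|B_k|}$, and $\|D^\sharp\|\le C\sqrt n$. With (T4) and \eqref{S}, both $\|\cS(G)-b\|$ and $|\pi(G)-bI|$ are at most
\begin{equation}\label{drift}
\frac{C\ep^{3/2}}{\sqrt n}+C\ep^2\sqrt{\frac{|B_k|}n}+\frac{C\ep^2}n\Big(\sum_i\kappa_i^2\|R_{ii}\|+\|\kappa R\kappa\|_{\rm HS}\Big).
\end{equation}
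Every block of $R$ has norm at most $\tau$, so \eqref{apriori} follows.

\subsection{The flow does not stop}
Fix $k$, $z$ and test vectors $v,v'$. By \eqref{sde} and \eqref{apriori}, the drift of $v'^\top Rv$ is $o(\tau)$, and that of $\kappa Rv$ is $o(1)$. For fixed $w$, the covariance of $dV_t\,w$ is at most $C\ep^2|w|^2\,dt/n$ times the identity. So the martingale part of $v'^\top Rv$ has quadratic variation at most $C\ep^2/(\alpha^2n)$.

Let $Y_t$ be the martingale part of $\kappa Rv$. Then $|Y_t|\le1$ up to time $T$. By It\^o's formula and \eqref{apriori}, $|Y_t|^2$ is the sum of a term bounded by $C\ep^2/\alpha^2$ and a martingale with quadratic variation at most $C\ep^2/(\alpha^2n\tau^2)$. The exponential martingale inequality now shows that
\[
|v'^\top Rv|\le\alpha\tau/20\quad\text{and}\quad|\kappa Rv|\le\alpha/20\qquad\text{at time }T,
\]
except with probability $C\exp(-c\alpha^6n\tau^2/\ep^2)$.

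Recall that $n\tau^2=k\log(en/k)\ge\log n$. Take $1/4$-nets of the unit spheres of all the test subspaces, and a polynomially fine net in $z$. The latter suffices because $\partial_zR=U(\partial_zM_t)U^\top$ is polynomially bounded. These nets have $\exp(Cn\tau^2)$ points in total. Since $\ep\to0$, a union bound over them and over $k$ gives, w.h.p., $[Rv]_k\le\alpha/2$ at time $T$ for all $k,z,v$. Hence $T=1$ w.h.p.

The first bound in \eqref{resp} follows by splitting $\xi$ into sparse pieces. The second follows from \eqref{apriori}, which gives $|Ue|_{(k)}\le2|e|$ by duality. The third follows from $Up=p+RDp$ and \eqref{flat}.

\subsection{The determinant}
Take $k=z=1$, so that $B_k=\emptyset$, and stop all processes at $T$. Let $\mu$ be the supremum over $t$ of the largest $L^2$ norm of an entry of $R$. The $L^2$ norm of \eqref{drift} is at most $C\ep^{3/2}n^{-1/2}+C\ep^2\mu$. So \eqref{sde} gives $\mu\le C\ep n^{-1/2}+C\ep^2\mu$. Therefore
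\begin{equation}\label{pi}
\E|\pi(G)-bI|^2\le C\ep^3/n .
\end{equation}
It\^o's formula also gives
\[
d\log\det(I-M_tD)=-\tr(G\,dV_t)+\big(b\tr G-\tfrac12\tr(G\,\cS(G))\big)dt .
\]
Since $\|G\|_{\rm HS}^2\le Cn$, the martingale has variance $O(\ep^2)$. As $G$ is symmetric, the map $u\mapsto G(uS)$ has trace $n\ep^{-2}\ip{\pi(G)}S$ for each $S\in\F^{d\times d}$. By \eqref{S}, the drift is therefore
\[
\frac n{2\ep^2}\big(db^2-|\pi(G)-bI|^2\big)+O(\ep^2).
\]
Together with \eqref{pi}, this proves \eqref{det}.\qed

\section{Appendix B: Proof of Lemma \ref{le:transfer}}\label{app:transfer}
Work under \eqref{model}. To remove the symmetry, let $\Gamma$ be an independent standard Gaussian in the space of skew-Hermitian $d\times d$ matrices. For a deterministic $h$, with $x_i=f(h_i)$, set
\begin{align*}
\Psi(h)&=h+bx-\bA x+\hat Z\big(\skw(\hat Z^*x)-\ep\Gamma\big)\\
&=h+bx-\hat Z\herm(\hat Z^*x)-\ep(W\hat x+\hat Z\Gamma).
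\end{align*}
We restrict to the open set where all $\gamma_i>0$ and $|\hat x-\hat Z|<1/2$. There $\Psi$ is smooth, and $\Omega\mapsto\skw(\hat x^*\hat Z\Omega)$ is invertible on skew-Hermitian matrices. Applying $\skw(\hat x^*\,\cdot\,)$ to $\Psi$ shows that
\begin{equation}\label{zero}
\Psi(h)=0\iff\skw(\hat Z^*x)=\ep\Gamma\ \text{ and }\ \bA x=h+bx .
\end{equation}
Since $PWP$ is independent of $(W\hat x,\Gamma)$, the law of $\bA$ given $\Psi(h)=0$ is exactly \eqref{plant}.

At most one zero has $(h,\bA)\in\mathcal A$. Indeed, two such zeros give maximizers $x$ and $xQ$, with $Q=I+o(1)$ by (T1). By \eqref{zero}, $\skw(\hat Z^*\hat x(Q-I))=0$. Since $\hat Z^*\hat x=I+o(1)$ and $\herm(Q-I)=O(|Q-I|^2)$, this forces $Q=I$. Then \eqref{zero} determines $h$.

Let $\mathfrak p_h$ be the density of the Gaussian vector $\Psi(h)$ at $0$; it is computed below. The Kac--Rice formula \cite[Chapter 6]{AW} expresses the expected number of such zeros as an integral. Since this number is $0$ or $1$,
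\begin{equation}\label{KR}
\PP\big(\exists h:(h,\bA)\in\mathcal A\big)\ge\int\E\big[|\det\nabla\Psi(h)|\,\mathbf1_{\mathcal A}\bigm|\Psi(h)=0\big]\,\mathfrak p_h\,dh .
\end{equation}
Let $\phi$ be the density of $h=mZ+\ep g$. The integral is the planted expectation of $|\det\nabla\Psi|\,\mathbf1_{\mathcal A}\,\mathfrak p_h/\phi(h)$. We evaluate these factors in planted probability.

\subsection{The Jacobian}
Take $k=z=1$. For $u$ in the range of $D$, the matrix $\hat x^*u$ is skew-Hermitian. So \eqref{dec} gives $\nabla\Psi=I-MD+M\hat x\hat x^*D-\cE'D$, where
\[
\cE'u=\cE u-b\hat x\hat x^*u+\hat h\skw(\hat x^*u)-\hat Z\skw(\hat Z^*u).
\]
The range of $\cE'$ lies in $\operatorname{span}\cL$, and $\|D\cE'\|=o(1)$ by \eqref{flat}. Sylvester's identity gives
\[
\det(U\nabla\Psi)=\det\big(I+DR\hat x\hat x^*-(I+DR)D\cE'\big).
\]
By Lemma \ref{le:resp}, this perturbation of $I$ has bounded rank and, w.h.p., norm at most $\alpha+o(1)$. Here $\alpha$ is arbitrary. With $\lambda=\sqrt n\,b/\ep$, \eqref{det} therefore yields
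\begin{equation}\label{jac}
\det\nabla\Psi=\exp\big(d\lambda^2/2+o_\PP(1)\big).
\end{equation}

\subsection{The density}
Let $d_0$ be the real dimension of the Hermitian $d\times d$ matrices. The vector $v=W\hat x$ lives on the subspace where $\hat x^*v$ is Hermitian. Relative to the standard Gaussian there, its density is $2^{-d_0/2}\exp(|\hat x^*v|^2/4)$. The map $(v,\Gamma)\mapsto v+\hat Z\Gamma$ is a linear bijection onto $\F^{nd\times d}$, with Jacobian $1+o(1)$ for typical $h$. The equation $\Psi(h)=0$ reads
\[
v=g'+\lambda\hat x,\qquad g'=g+\hat Z(S-\Gamma),\qquad S=\big(\sqrt n\,mI-\herm(\hat Z^*x)\big)/\ep .
\]

Let $\Xi=\hat Z^*g$, which is standard Gaussian in $\F^{d\times d}$. By \eqref{mb}, \eqref{expand} and Chebyshev's inequality,
\[
\hat Z^*x=\sqrt n\,mI+\ep\skw\Xi+O_\PP(\ep^2),\qquad\hat x^*g=\lambda I+\Xi+O_\PP(\ep).
\]
Hence $S=o_\PP(1)$, and the value of $\Gamma$ forced by \eqref{zero} is $\skw\Xi+o_\PP(1)$. It follows that
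\[
|g'|^2+|\Gamma|^2=|g|^2+o_\PP(1),\qquad\hat x^*g'-\lambda I=\herm\Xi+o_\PP(1).
\]
Expanding squares gives the exact identity
\[
-\tfrac12|v|^2+\tfrac14|\hat x^*v|^2=-\tfrac12|g'|^2+\tfrac14|\hat x^*g'-\lambda I|^2-\tfrac12d\lambda^2 .
\]
Therefore
\[
\mathfrak p_h/\phi(h)=2^{-d_0/2}\exp\big(\tfrac14|\herm\Xi|^2-\tfrac12d\lambda^2+o_\PP(1)\big).
\]
The term $d\lambda^2/2$ cancels against \eqref{jac}. By Fatou's lemma, the lower limit of \eqref{KR} is at least $\E[2^{-d_0/2}\exp(|\herm\Xi|^2/4)]=1$.\qed

\section{Appendix C: Proof of Theorem \ref{th:sharp}}\label{app:sharp}
We work under \eqref{model}. An event is \emph{overwhelming} if it fails with probability smaller than every power of $1/n$. Define
\[
\operatorname{gap}(W)=\max\Phi-\max_{\dF(X,Y)\ge n^{0.4}}\min\{\Phi(X),\Phi(Y)\}.
\]
We will show that $\operatorname{gap}(W)\le n^{0.65}$ w.h.p.

This implies the theorem. Indeed, some $Y$ then has $\dF(Y,\ml)\ge n^{0.4}/2$ and $\Phi(Y)\ge\max\Phi-n^{0.65}$. Let $X$ maximize $\Phi+n^{-0.12}\varrho$, where $\varrho=\varrho_{\ml}$ is as in Lemma \ref{le:near}. Comparing $X$ with $Y$ gives $r^2\ge\varrho(X)\ge n^{0.8}/16-n^{0.77}$. Since $|\grad\varrho(X)|\le2r$ and $\|\Hess\varrho\|\le C$, optimality gives $|\grad\Phi(X)|\le2n^{-0.12}r$ and $\Hess\Phi(X)\preceq Cn^{-0.12}$, as required.

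\subsection{Two coupled instances}
Suppose that $\PP(\operatorname{gap}>n^{0.65})$ is bounded below along a subsequence. Each $\Phi(X)$ is $\sqrt n$-Lipschitz in $W$. By Gaussian concentration, the event $\operatorname{gap}>n^{0.6}$ is then overwhelming. On this event, a uniform change of $\Phi$ by $O(n^{0.59})$ moves its maximizers by at most $n^{0.4}$.

Let $W^\vartheta=W\cos\vartheta+W'\sin\vartheta$, with $W'$ an independent copy of $W$. Let $X,X'$ be maximizers for $W,W^\vartheta$, chosen by a fixed measurable rule. Put
\[
\Delta(\vartheta)^2=\E\,\dF(X,X')^2/n+\vartheta^2,\qquad\eta=n^{-0.01}.
\]
Then $\Delta(0)=0$ and $\Delta(\vartheta)\ge\vartheta$. Changing $\vartheta$ by $n^{-2}$ changes $\Delta$ by $O(n^{-0.1})$. So we may fix $\vartheta$ with $\eta\le\Delta(\vartheta)\le2\eta$.

With probability at least $1/2$, both gaps exceed $n^{0.6}$ and $\dF(X,X')\le4\eta\sqrt n$. By Gaussian isoperimetry, the $n^{0.09}$-neighborhood of this event is overwhelming. On that neighborhood $\dF(X,X')\le5\eta\sqrt n$.

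\subsection{Leaving one block out}
Fix $j$, and let $\mathcal F$ be generated by the blocks of $W,W'$ outside row and column $j$. Let $x,x'$ be maximizers for the two instances after the noise in that row and column is deleted. Align $x$ with $Z$, $x'$ with $x$, $X$ with $x$, and $X'$ with $x'$. Deletion changes $\Phi$ by $O(\sqrt n)$. So, overwhelmingly,
\begin{equation}\label{loo}
|X-x|,\ |X'-x'|\le n^{0.4},\qquad|x-x'|\le6\eta\sqrt n,\qquad|x-Z|=o(\sqrt n),
\end{equation}
where the last bound is Lemma \ref{le:near}. The last two conditions are $\mathcal F$-measurable, and we assume them when conditioning on $\mathcal F$.

Let $H=\sum_{l\ne j}\bA_{jl}x_l$, and define $H'$ likewise for the second instance. Given $\mathcal F$, both have laws as in Lemma \ref{le:ball}.

For $Q\in\G$, let $\psi(Q)$ be the maximum of $\Phi(Y)$ subject to $Y_j=Q$ and $|Y_{-j}-x_{-j}|\le n^{0.4}$. Here the index $-j$ denotes the remaining blocks. By \eqref{loo}, $X_j$ maximizes $\psi$. Up to a term independent of $Q$ and an error $O(n^{-0.1})$,
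\[
\psi(Q)=\ip QH+\max_{Y_{-j}}\Big\{\Phi_{-j}(Y_{-j})+\frac\ep{\sqrt n}\sum_{l\ne j}\ip Q{W_{jl}(Y_l-x_l)}\Big\},
\]
where $\Phi_{-j}$ is $\mathcal F$-measurable. Given $\mathcal F$, the law of the last maximum does not depend on $Q$, by unitary invariance. That maximum is $Cn^{-0.1}$-Lipschitz in $(W_{jl})_l$. Concentration and a polynomial net in $Q$ show that, overwhelmingly, it is constant in $Q$ up to $n^{-0.09}$.

Lemma \ref{le:retr}(a) now gives $|X_j-f(H)|^2\le Cn^{-0.09}/\gamma(H)$. Since $\beta=2$, Lemma \ref{le:ball} gives $\E[1/\gamma(H)\mid\mathcal F]\le C$. So $\E|X_j-f(H)|^2\le Cn^{-0.09}$, and likewise for $X'_j$ and $H'$.

The matrix that aligns $X'$ with $X$ is $f(X'^*X/n)$. It equals $I+O(n^{-0.1})$ by \eqref{loo}, since $f(x'^*x/n)=I$. Averaging over $j$, we find an index $j$ with
\begin{equation}\label{upper}
\E|f(H)-f(H')|^2\le2\Delta(\vartheta)^2+Cn^{-0.09}\le9\eta^2 .
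\end{equation}

\subsection{Amplification by the singular set}
Write $x'_{-j}=x_{-j}S+x^\perp$ with $x_{-j}^*x^\perp=0$. By \eqref{align} and \eqref{loo}, $S=I+O(\eta^2)$ and $|x^\perp|^2\ge\frac12|x-x'|^2-C$. Given $(\mathcal F,H)$, the matrix $H'-H$ has mean $O(\eta(1+|H|))$. Its centered part is distributed as $\ep g\Sigma^{1/2}$, with $g$ standard Gaussian and
\[
\Sigma=n^{-1}\big(\cos^2\vartheta\;x^{\perp*}x^\perp+(n-1)\sin^2\vartheta\;I\big).
\]
Thus $\|\Sigma\|\le C\eta^2$ overwhelmingly, and $\E\tr\Sigma\ge c\eta^2$.

For a small constant $\theta'>0$, let
\[
\mathcal N=\{H:\ |H-I|\le(1+\theta')\sqrt a,\ \gamma(H)\ge\eta^{1/4}\}.
\]
We have $a/(2\ep^2)\le\log\log n/(1+\theta)$. So the conditional density of $H$ on $\mathcal N$ is at least $\ep^{-2}(\log n)^{-1+c}$. On $\mathcal N$, the remainder in \eqref{taylor} with $\delta=H'-H$ has second moment $O(\eta^3)$. Hence
\[
\E\big[|f(H)-f(H')|^2\bigm|\mathcal F\big]\ge\tfrac12(\log n)^{-1+c}\int_{\mathcal N}\E_g|D(H)(g\Sigma^{1/2})|^2\,dH-C\eta^3 .
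\]
The integral is linear in $\Sigma$ and invariant under unitary conjugation of $\Sigma$. So it equals $d^{-1}\tr\Sigma\int_{\mathcal N}\|D(H)\|_{\rm HS}^2\,dH$. By Lemma \ref{le:retr}(b,d), $\|D(H)\|=1/\gamma(H)$. By Lemma \ref{le:ball}, the integral is therefore at least $c\tr\Sigma\,\log n$. Taking expectations,
\[
\E|f(H)-f(H')|^2\ge c(\log n)^{c}\eta^2-C\eta^3 .
\]
This contradicts \eqref{upper} for large $n$.\qed

\end{document}
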